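# Maximum Likelihood Estimators Cannot Be Core-Stable: The Case of Approval-Based Committees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study participatory budgeting with unit costs and exhaustive outcomes, that is, approval-based committee elections. For suitable large instances, we show that no maximum likelihood estimator can guarantee core stability, full justified representation, or priceability, whatever the noise model. The same holds for all anonymous rules that satisfy reinforcement, with no assumption of neutrality or continuity. The best purely multiplicative approximation of the core that such rules can guarantee lies between 3/2 and 2. For neutral rules it is exactly 2.

**KEYWORDS**

Participatory Budgeting; Epistemic Social Choice; Proportionality; Core

## 1 INTRODUCTION

In *participatory budgeting* (PB), citizens vote on which projects to pay for from a common budget. A voting rule for PB can be judged normatively, by how fairly it treats groups of voters. It can also be judged epistemically, by how well it recovers an objectively best outcome from noisy votes. Rey and Endriss [14] took the second view and asked which PB rules are *maximum likelihood estimators* (MLEs) for some noise model. They found that Phragmén's sequential rule and the Method of Equal Shares are not, even when all projects cost the same. They left open whether a general impossibility lies behind these failures.

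We show that one does. We work with unit costs and exhaustive outcomes, the setting in which the greedy and the welfare-maximising rules *are* MLEs [14]. Proportional Approval Voting (PAV) is an MLE here too, so extended justified representation is attainable. What cannot be attained is the following modest requirement:

> If a group's share of the budget pays for *everything* that its members approve of, then at least *one* member should get everything she approves of.

Thus no MLE always selects from the core, although the core is now known to be nonempty [2]. The same holds for full justified representation, and for priceability, the property behind the two rules studied by Rey and Endriss.

The failure can also be made arbitrarily large. Suppose only that the rule funds any project that is the sole choice of enough voters to pay for it. Then, for all constants $\alpha$ and $\beta$, there is an election in which a group could pay $\alpha$ times over for everything it wants, yet each member is denied at least $\beta$ of her projects. Of an MLE we use only anonymity and *reinforcement* (also called consistency [16]), so these results apply beyond the epistemic setting.

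The intuition is simple. A likelihood treats ballots one at a time, so it should not notice whether two voters like the *same* funded projects. But that is what determines how much they can afford together. The difficulty is that a noise model may treat every project differently, for instance because some are more visible than others. Moreover, the core usually contains many outcomes, and a rule may choose among them in an irregular way. We use Ramsey's theorem to find projects that the rule distinguishes only by their order, and then show that order is not enough. The resulting instances are extremely large. For neutral rules, a separate argument works for every budget of at least 20.

**Related work.** Conitzer and Sandholm [4] observed that MLEs must satisfy a form of reinforcement. Lackner and Skowron [7] and Dong and Lederer [6] characterise committee rules with this property, using neutrality, continuity, and further axioms. Peters and Skowron [12] show that no *welfarist* rule is core-stable or priceable. They also show that PAV approximates the core within a factor of 2, which is optimal under the Pigou–Dalton principle. An MLE need not be welfarist or obey that principle.

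The closest result we know of is in a recent preprint [5], which shows that reinforcement is incompatible with laminar proportionality and with perfect representation. Core stability implies neither of these properties. The idea of obtaining order invariance from Ramsey's theorem comes from lower bounds for data structures and distributed algorithms [9, 15].

## 2 PARTICIPATORY BUDGETING

An *instance* consists of a set $\mathcal P=\{1,\dots,m\}$ of projects, each of cost 1, and a budget $k<m$. An *allocation* is a set $\pi\subseteq\mathcal P$ of exactly $k$ projects. It *rejects* the other $d=m-k$ projects. A *profile* $\boldsymbol A=(A_1,\dots,A_n)$ lists an approval ballot $A_i\subseteq\mathcal P$ for each voter. We consider only profiles in which every project has at least one approval. This restriction makes our impossibility results stronger.

A *voting rule* $F$ for an instance maps each profile, with any number of voters, to a nonempty set of allocations. It is *anonymous* if it ignores the order of the ballots, and *neutral* if it commutes with renaming the projects. A rule has a property of allocations if everything it returns has that property.

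A nonempty group $S$ of voters *can afford* $T\subseteq\mathcal P$ if $|S|/n\ge |T|/k$. We consider the following properties of an allocation $\pi$.

* For $\lambda\ge1$, it is in the *$\lambda$-core* if no group $S$ can afford a set $T$ with $|A_i\cap T|>\lambda|A_i\cap\pi|$ for all $i\in S$. The 1-core is the *core* [1].
* It satisfies *full justified representation* (FJR) [11] if, whenever $S$ can afford $T$ and $|A_i\cap T|\ge\ell$ for all $i\in S$, some $i\in S$ has $|A_i\cap\pi|\ge\ell$.
* It is *priceable* [12] if there are a price $t>0$ and payments as follows. Each voter owns one unit of money and spends only on funded projects she approves of. Each funded project receives exactly $t$. The supporters of each rejected project have at most $t$ left in total.
* It *respects the singleton quota* if it contains every project $p$ for which at least $n/k$ voters submit the ballot $\{p\}$.

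The last property is much weaker than justified representation [1]. We call a group $S$ *$\alpha$-self-sufficient* if
$$\frac{|S|}{n}\ \ge\ \alpha\cdot\frac{\left|\bigcup_{i\in S}A_i\right|}{k}.$$
Voter $i$ *misses* the projects in $A_i\setminus\pi$. A 1-self-sufficient group in which everyone misses a project is a special case of a violation of the sub-core of Munagala, Shen and Wang [8]. The next lemma collects some standard arguments.

**Lemma 1.** *Each of the $\lambda$-core, FJR, and priceability implies the singleton quota. Moreover, let $S$ be an $\alpha$-self-sufficient group, with $\alpha\ge1$, whose members each approve of exactly $r\ge2$ projects and miss at least one. Then $\pi$ fails FJR and lies outside the $\lambda$-core for all $\lambda<r/(r-1)$. If $\alpha>1$, then $\pi$ is also not priceable.*

*Proof.* For FJR and the $\lambda$-core, take $T=\{p\}$ for the first claim and $T=\bigcup_{i\in S}A_i$ for the second.

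Now let $\pi$ be priceable at price $t$, so that $kt\le n$. If at least $n/k$ voters submit $\{p\}$ and $p$ is rejected, these voters spend nothing. Then $kt<n$, and they have more than $t$ left, a contradiction.

Finally, the members of $S$ spend at most $t|T\cap\pi|$. Each supports a project in $T\setminus\pi$, so together they have at most $t|T\setminus\pi|$ left. Hence $|S|\le t|T|\le n|T|/k$, which excludes $\alpha>1$. ∎

## 3 THE EPISTEMIC APPROACH

The *ground truth* is an unknown allocation. A *noise model* specifies a distribution $\mathbb P(\cdot\mid\pi)$ over ballots for every allocation $\pi$, and voters draw their ballots independently. The MLE for this model returns all allocations $\pi$ that maximise $\prod_i\mathbb P(A_i\mid\pi)$. We place no restrictions on the distributions.

Write $\oplus$ for the concatenation of profiles. A rule satisfies *reinforcement* if
$$F(\boldsymbol A)\cap F(\boldsymbol A')\neq\emptyset\quad\Longrightarrow\quad F(\boldsymbol A\oplus\boldsymbol A')=F(\boldsymbol A)\cap F(\boldsymbol A').$$
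For rules that never tie, this is the weak reinforcement of [14]. The following lemma is essentially due to Conitzer and Sandholm [4]. We include a proof because we allow probabilities of zero.

**Lemma 2.** *An MLE that respects the singleton quota is anonymous and satisfies reinforcement.*

*Proof.* Anonymity is clear. Suppose all allocations have likelihood zero on some profile. This remains so after adding many ballots $\{p\}$. The MLE then returns all allocations, including one that rejects $p$, contrary to the quota. So the maximum likelihood is always positive. If two nonnegative functions with positive maxima share a maximiser, the maximisers of their product are exactly their common maximisers. ∎

A *weighted profile* assigns a nonnegative rational weight to each ballot. An anonymous rule satisfying reinforcement is unaffected by replicating the electorate, so it extends to weighted profiles by clearing denominators. For positive rational coefficients $\mu_j$, we then have
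$$\bigcap_j F(x_j)\neq\emptyset\quad\Longrightarrow\quad F\Big(\sum_j\mu_jx_j\Big)=\bigcap_jF(x_j).\tag{1}$$

## 4 IMPOSSIBILITY RESULTS

Call a rule *admissible* if it is anonymous, satisfies reinforcement, and respects the singleton quota. Our main result is that every admissible rule must treat some self-sufficient group badly.

**Theorem 3.** *Let $\alpha,\beta$ be positive integers, let $k$ be sufficiently large, and let $m=k+40\alpha\beta$. For every admissible rule $F$ there are a profile $\boldsymbol A$, an allocation $\pi\in F(\boldsymbol A)$, and an $\alpha$-self-sufficient group whose members have ballots of equal size and each miss at least $\beta$ projects.*

A violation already occurs with short ballots and four rejected projects.

**Theorem 4.** *Let $k$ be sufficiently large and let $m=k+4$. For every admissible rule $F$ there are a profile $\boldsymbol A$, an allocation $\pi\in F(\boldsymbol A)$, and a $1.02$-self-sufficient group whose members each approve of exactly three projects and miss at least one.*

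With Lemmas 1 and 2, this gives the following.

**Corollary 5.** *Let $k$ be sufficiently large and let $m=k+4$. No MLE, and no anonymous rule satisfying reinforcement, satisfies FJR, is priceable, or always selects from the $\lambda$-core for some $\lambda<3/2$. In particular, none always selects from the core.*

We first pass to a rule that sees only the order of the projects. We then give two ways of changing a profile that leave this rule's outcome fixed. Applying them in turn produces a self-sufficient group.

### 4.1 A Rule That Sees Only the Order

Fix the number $d$ of rejected projects, and scale weighted profiles to have total weight $k$. A project whose singleton ballot has weight at least 1 must then be funded. A group is $\alpha$-self-sufficient if its weight is at least $\alpha$ times the number of projects its members approve of.

We describe a profile by how it differs from the baseline in which every singleton has weight 1. It is convenient to name the projects by rational numbers. A *configuration* is a rational-valued function $x$ on the nonempty finite subsets of $\mathbb Q$ such that:

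* $x$ has finitely many nonzero values, and they sum to $-d$;
* $x(\{p\})\ge-1$ for all $p$, and $x(A)\ge0$ whenever $|A|\ge2$;
* if $x(\{p\})=-1$, then $p$ lies in some $A$ with $x(A)>0$.

The *support* $\operatorname{supp}(x)$ is the union of the sets on which $x$ is nonzero. Rational convex combinations of configurations are configurations. We write $e_p$ for the function that is 1 on $\{p\}$ and 0 elsewhere.

Let $\varphi$ be a strictly increasing map from a finite superset of $\operatorname{supp}(x)$ to $\mathcal P$. Define the weighted profile $x^\varphi$ by giving every singleton weight 1 and then adding $x(A)$ to the weight of $\varphi(A)$ for each $A$. Its total weight is $m-d=k$, and every project is approved by someone.

A *shift* is an increasing bijection $g$ of $\mathbb Q$. It acts on configurations by $(gx)(gA)=x(A)$. Any increasing bijection between two finite subsets of an open interval extends, piecewise linearly, to a shift that fixes all points outside that interval.

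**Lemma 6.** *Suppose that, for infinitely many $k$, we are given an admissible rule $F_k$ for budget $k$ and $k+d$ projects. Then there is a map $R$ from configurations to $d$-element subsets of $\mathbb Q$ such that:*

*(a) $x(\{p\})<0$ for all $p\in R(x)$;*

*(b) $R(gx)=gR(x)$ for every shift $g$;*

*(c) if $R(x_1)=\dots=R(x_t)=H$, then $R(x)=H$ for every rational convex combination $x$ of $x_1,\dots,x_t$;*

*(d) for every $x$ there are $k$ and $\varphi$ such that some allocation in $F_k(x^\varphi)$ rejects exactly $\varphi(R(x))$.*

*Proof.* For each $k$, fix a linear order on the allocations. Let $f_k$ return the set rejected by the first allocation that $F_k$ selects. By (1), if $f_k$ takes the same value on several weighted profiles, it takes that value on their rational convex combinations. By the singleton quota,
$$f_k(x^\varphi)\subseteq\varphi\big(\{p:x(\{p\})<0\}\big).\tag{2}$$

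Enumerate the countably many configurations. Let $L_j$ consist of the first $j$ of them, and let $Y_j$ be the union of their supports.

Each $x\in L_j$ defines a colouring of the subsets of $\mathcal P$ of size $|\operatorname{supp}(x)|$. Such a subset is the image of a unique increasing map $\varphi$ on $\operatorname{supp}(x)$, and its colour is $\varphi^{-1}(f_k(x^\varphi))$. By (2), this is a $d$-element subset of $\operatorname{supp}(x)$. So the number of colours is bounded independently of $k$.

Ramsey's theorem [13] states that, for all $s$, $c$ and $M$, any colouring with $c$ colours of the $s$-element subsets of a large enough set is constant on the $s$-element subsets of some set of size $M$. Apply it once for each member of $L_j$. For a large enough $k$, we obtain a set $X\subseteq\mathcal P$ of size $|Y_j|$ on which all $j$ colourings are constant. Let $R_j(x)$ be the constant colour belonging to $x$.

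The map $R_j$ satisfies (a)–(d) whenever all configurations involved lie in $L_j$. Properties (a) and (d) are immediate. For (b), take an increasing $\varphi:\operatorname{supp}(gx)\to X$ and note that $(gx)^\varphi=x^{\varphi\circ g}$. For (c), take the increasing bijection $\varphi:Y_j\to X$ and note that $x\mapsto x^\varphi$ preserves convex combinations.

For each $x$, there are only finitely many possible values of $R_j(x)$. By a diagonal argument, there is a subsequence of indices $j$ along which $R_j(x)$ is eventually constant for every $x$. Let $R(x)$ be that constant. Each instance of (a)–(d) involves finitely many configurations, so it holds for $R$. ∎

### 4.2 Two Changes That Go Unnoticed

Let $R$ satisfy (a)–(c). Reinforcement carries an outcome from several profiles to their average. The next lemma lets us move in the opposite direction.

**Lemma 7.** *Let $w$ be the average of finitely many configurations $w^a$, and let $Z\subseteq\mathbb Q$. Suppose that $w^a(\{p\})\ge0$ for all $a$ and all $p\in Z$. Suppose also that any two of the $w^a$ are related by a shift that fixes every point outside $Z$. Then $R(w^a)=R(w)$ for all $a$.*

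*Proof.* By (a), each $R(w^a)$ avoids $Z$. By (b), these sets are therefore all equal. By (c), they equal $R(w)$. ∎

To use this lemma, we need to supply chosen projects with singleton ballots. We do so for the following configurations.

A *grid* has integer parameters $r\ge2$, $q$ and $J$, and a rational parameter $\varepsilon\in(0,1)$. Writing $s=rq$, we require that $J$ divide $s$ and that $\varepsilon s>d$. The grid has $s$ *ordinary* points, which we partition in two ways:

* into $r$ consecutive *layers* of $q$ points each;
* into $J$ consecutive *blocks* of $s/J$ points each.

Directly after each block there is one further point, the *reservoir* of that block. A *transversal* is a set consisting of one point from each layer. The grid is the configuration whose nonzero values are
$$x(A)=\begin{cases}(1-\varepsilon)s/q^r&\text{if $A$ is a transversal,}\\ -1&\text{if $A=\{p\}$ for an ordinary point $p$,}\\ (\varepsilon s-d)/J&\text{if $A=\{z\}$ for a reservoir $z$.}\end{cases}$$
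These values sum to $-d$. By (a), $R(x)$ consists of ordinary points. Call a block *clean* if it avoids $R(x)$. All but at most $d$ blocks are clean.

**Lemma 8.** *Take an infinite sequence of grids with the same $J$ and $\varepsilon$, and with $s\to\infty$. It contains a grid $x$ with the following property. Let $U$ be the union of the clean blocks of $x$. Then there is a configuration*
$$w=(1-\varepsilon)\Big(x+\sum_{p\in U}e_p\Big)+\eta\qquad\text{with}\qquad R(w)=R(x).\tag{3}$$
*Here $\eta(A)\ge0$ whenever $|A|\ge2$, and $\eta$ vanishes on all sets that meet a certain union $K$ of open intervals. Every run of consecutive clean blocks lies, together with their reservoirs, in one of these intervals. In particular, $w(\{p\})=0$ for all $p\in U$.*

*Proof.* The $d$ points that $R$ rejects in a grid cut the rest of $\mathbb Q$ into $d+1$ open intervals, which we call *gaps* and number from left to right. Call a gap *wide* if it contains a reservoir. Infinitely many grids in the sequence agree on the numbers of their wide gaps. Let $x$ be one of them, with $s$ ordinary points, and let $H=R(x)$. Let $y$ be another, so large that its reservoirs have value $\sigma\ge s/\varepsilon$.

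For each wide gap $G$ of $x$, choose a bounded open interval $I_G$ that contains $\operatorname{supp}(x)\cap G$ and whose closure lies in $G$. Let $K$ be the union of these intervals. A run of clean blocks, together with their reservoirs, lies in a single gap. That gap is wide, so the run lies in some $I_G$.

By (b), we may replace $y$ with a shifted copy that has $R(y)=H$. Each wide gap $G$ of $x$ then contains a reservoir $z_G$ of $y$. Now shift within each such $G$, so that $z_G$ and the support points of $y$ before it lie to the left of $I_G$, and those after it lie to the right of $I_G$. We still have $R(y)=H$, and $\operatorname{supp}(y)$ avoids $K$.

For $p\in U$ in the gap $G$, put $z(p)=z_G$ and
$$y_p=y+\sigma\,(e_p-e_{z(p)}).$$
A reservoir occurs in no set with nonzero value other than its own singleton. Also, no support point of $y$ lies between $z(p)$ and $p$. So $y_p$ is the image of $y$ under a shift that moves $z(p)$ to $p$ and fixes the other support points. Hence $R(y_p)=H$.

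Let $w$ be the combination with coefficient $1-\varepsilon$ on $x$, coefficient $(1-\varepsilon)/\sigma$ on each $y_p$, and coefficient $\varepsilon-|U|(1-\varepsilon)/\sigma$ on $y$. The last coefficient is nonnegative because $\sigma\ge s/\varepsilon$, and the coefficients sum to 1. By (c), $R(w)=H$. Finally, $w$ has the form (3) with
$$\eta=\varepsilon y-(1-\varepsilon)\sum_{p\in U}e_{z(p)},$$
and this function has the stated properties. ∎

### 4.3 Producing a Self-Sufficient Group

*Proof of Theorem 3.* Let $q=5\alpha$ and $d=8\beta q=40\alpha\beta$. Suppose that, for infinitely many $k$, some admissible rule $F_k$ avoids the stated violation. Take $R$ from Lemma 6.

Put $J=dq$ and $\varepsilon=1/4$, and consider the grids in which $r$ runs through the large multiples of $J$. In these grids, each block is a union of layers. Take $x$, $U$, $K$, $\eta$ and $w$ from Lemma 8, and let $H=R(x)=R(w)$.

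*Merging projects.* Let $a$ choose one point $a_V$ from each layer $V\subseteq U$. Obtain $x^a$ from $x$ by moving the weight of every transversal to the transversal in which its member of $V$ is replaced with $a_V$, for all layers $V\subseteq U$. Define the configuration $w^a$ by the formula in (3), with $x^a$ in place of $x$. All transversals have the same weight in $x$, so $x$ is the average of the $x^a$. Hence $w$ is the average of the $w^a$.

Surround the layers $V\subseteq U$ with disjoint open intervals in $K$ that contain no other support points of $x$. Let $Z$ be their union. All singletons in $Z$ have value 0 under $w^a$, and the only support point of $w^a$ in the interval around $V$ is $a_V$. A shift that sends each $a_V$ to $a'_V$ and fixes all points outside $Z$ therefore maps $w^a$ to $w^{a'}$. Lemma 7 gives $R(w^a)=H$.

*The group.* Fix any $a$. Let $T$ consist of the points $a_V$ and of all blocks that are not clean. Then
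$$|T|\le r+d\cdot rq/J=2r,$$
and $T$ contains every transversal of positive weight in $x^a$.

Let $N$ be the number of points of $H$ in a uniformly random transversal. The replacements above do not change this number, because $H$ avoids $U$. It is a sum of independent indicator variables, one per layer, with mean $d/q=8\beta$. Its variance is therefore at most $8\beta$, and Chebyshev's inequality gives
$$\Pr[N<\beta]\le\frac{8\beta}{49\beta^2}<\frac16.$$
So in $w^a$ the ballots of size $r$ that lie in $T$ and contain at least $\beta$ points of $H$ have total weight at least
$$\frac56\Big(\frac34\Big)^2rq\ >\ \frac25\,rq\ =\ 2\alpha r\ \ge\ \alpha|T|.$$
By (d), the voters with these ballots give the stated violation for one of the rules $F_k$, a contradiction. ∎

*Proof of Theorem 4.* Let $d=4$. Suppose again that admissible rules avoid the violation for infinitely many $k$, and take $R$ from Lemma 6.

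Put $r=3$, $J=600$ and $\varepsilon=1/50$, and let $q$ run through the multiples of 200. Each layer is now a union of 200 blocks. Take $x$, $U$, $K$, $\eta$ and $w$ from Lemma 8, and let $H=R(x)=R(w)$. A *piece* is the union of a maximal run of consecutive clean blocks within one layer. There are three layers and at most four blocks that are not clean, so there are at most seven pieces.

*Merging projects.* Let $a$ choose one point $a_P$ from each piece $P$, and let $z_P$ be the reservoir of the block containing $a_P$. Obtain $x^a$ from $x$ by making two changes for every piece $P$:

* In each transversal that meets $P$, replace its member of $P$ with $a_P$, and move the weight accordingly.
* Move the values of the reservoirs of all blocks in $P$ to $z_P$.

Define the configuration $w^a$ by the formula in (3), with $x^a$ in place of $x$. Choose $a$ uniformly at random. Each transversal meets a piece at most once, so the first change preserves the uniform distribution on transversals in expectation. All blocks have equal size, so the second change preserves the value of each reservoir in expectation. Hence $w$ is the average of the $w^a$.

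Surround the pieces, each together with its reservoirs, with disjoint open intervals in $K$ that contain no other support points of $x$. Let $Z$ be their union. Singletons in $Z$ have nonnegative value under $w^a$. The support points of $w^a$ in the interval around $P$ are $a_P<z_P$. Sending these to the corresponding points for another choice $a'$ gives a shift that maps $w^a$ to $w^{a'}$ and fixes all points outside $Z$. Lemma 7 gives $R(w^a)=H$.

*The group.* Fix any $a$, and let $T$ consist of $H$ and the points $a_P$. Then $|T|\le11$.

For each $h\in H$, the transversals containing $h$ have total weight $3(1-\varepsilon)$ in $x$. For a fraction of at least $1-4/200=1-\varepsilon$ of them, both other members lie in clean blocks. In $x^a$, these become three-element subsets of $T$ that meet $H$ exactly in $h$. No ballot is counted for two different $h$, so in $w^a$ these ballots have total weight at least
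$$4\cdot3\cdot(1-\varepsilon)^3\ >\ 11.29\ >\ 1.02\,|T|.$$
By (d), this is a contradiction. ∎

### 4.4 Voters with Different Noise Models

One might hope to escape these results by giving each voter her own noise model, so as to reflect differences in expertise. The MLE is then no longer anonymous. To cover this case, let voters have names in $\mathbb N$, let rules be defined for all finite electorates, and require reinforcement for disjoint electorates. An MLE of this kind that respects the singleton quota still satisfies reinforcement, by the proof of Lemma 2.

**Proposition 9.** *In the model with named voters, Theorems 3 and 4 and Corollary 5 hold without anonymity.*

*Proof.* Fix an instance, a linear order on the ballots, and a rule $F$ that satisfies reinforcement and respects the singleton quota. Given a multiset of $n$ ballots and a set of $n$ voters, assign the ballots in sorted order to the voters in increasing order. The outcome of $F$ defines a colouring of the $n$-element subsets of $\mathbb N$ with finitely many colours. By the infinite Ramsey theorem [13], every infinite set of voters has an infinite subset on which this colouring is constant.

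Enumerate the multisets and choose such subsets successively, each inside the previous one. Let $F^*$ assign to each multiset its constant outcome. This rule is anonymous and respects the singleton quota.

For any two multisets, some infinite set of voters works for both of them and for their sum. A sorted profile for the sum splits into sorted profiles for the two parts, so $F^*$ satisfies reinforcement. Thus $F^*$ is admissible, and every violation by $F^*$ is also a violation by $F$. ∎

### 4.5 Neutral Rules

If a noise model is invariant under renaming the projects, its MLE is neutral. For neutral rules, small instances and ballots of size two suffice.

**Theorem 10.** *Let $k\ge20$ and $m=k+2$. No anonymous and neutral rule satisfying reinforcement satisfies FJR or always selects from the $\lambda$-core for some $\lambda<2$.*

*Proof.* Suppose $F$ is such a rule. By Lemma 1, it respects the singleton quota. We identify each allocation with the pair it rejects, and we no longer normalise weights. Put $\tau=\binom k2/(k-2)$.

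Choose distinct projects $a,p_1,p_2$ and let $H=\{p_1,p_2\}$. Define a weighted profile $x$ as follows:

* the ballots $\{a,p_1\}$ and $\{a,p_2\}$ have weight $k-2$ each;
* the ballot $H$ has weight 1;
* each of the other $k-1$ projects has a singleton ballot of weight $\tau$.

The voters who approve of $a$ are 1-self-sufficient if
$$k(2k-4)\ge3\big(2k-3+(k-1)\tau\big).$$
This is equivalent to $k^3-22k^2+55k-36\ge0$, which holds for $k\ge20$. Take $H'\in F(x)$. By Lemma 1, we have $a\notin H'$ and $H'\ne H$.

Choose a four-element set $Q\supseteq H\cup H'$ with $a\notin Q$, and let $O=\mathcal P\setminus Q$, so that $|O|=k-2$. For a pair $B\subseteq Q$, let $y_B$ give weight 1 to every pair in $O\cup B$ and weight $\tau$ to each of the two singletons in $Q\setminus B$. Its total weight is $k\tau$, so both projects in $Q\setminus B$ must be funded. By neutrality, $F(y_B)$ consists of all pairs in $O\cup B$. In particular,
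$$H'\in F(y_{H'})\qquad\text{and}\qquad H\notin F(y_{H'}).$$

Let $\bar x$ be the average of $x$ over all permutations of $O$. By neutrality and (1), $H'\in F(\bar x)$. Applying (1) again, $F(\bar x+y_{H'})$ contains $H'$ but not $H$.

However, $\bar x$ agrees with $y_H$ on every ballot not contained in $O$. Let $g$ be an involution that exchanges $H\setminus H'$ with $H'\setminus H$ and fixes all other projects. It exchanges $y_H$ with $y_{H'}$ and fixes $\bar x-y_H$. So it fixes $\bar x+y_{H'}$ while mapping $H'$ to $H$. This contradicts neutrality. ∎

## 5 POSSIBILITY RESULTS

Known properties of PAV show how much remains possible. This rule maximises $\sum_i\operatorname{sc}(A_i,\pi)$, where
$$\operatorname{sc}(A,\pi)=\sum_{j=1}^{|A\cap\pi|}\frac1j.$$
It satisfies extended justified representation [1] and its strengthening EJR+ [3]. The factor of 2 below is due to Peters and Skowron [12]. We give the short argument for our definition of the $\lambda$-core, which has no additive slack.

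**Proposition 11.** *PAV is a neutral MLE and always selects from the 2-core.*

*Proof.* Let $\mathbb P(A\mid\pi)$ be proportional to $\exp(\operatorname{sc}(A,\pi))$. All allocations have the same size, so the normalising constant does not depend on $\pi$. The MLE is therefore PAV, which is neutral.

Let PAV select $\pi$, write $u_i=|A_i\cap\pi|$, and take $p\notin\pi$. The losses in score from deleting single projects from $\pi\cup\{p\}$ sum to at most $n$. Since $\pi$ is optimal, deleting $p$ causes the smallest loss. Hence
$$\sum_{i:\,p\in A_i}\frac1{u_i+1}\le\frac n{k+1}.$$
Suppose $|A_i\cap T|>2u_i$ for all members $i$ of a group $S$. Then each of them approves of at least $u_i+1$ projects in $T\setminus\pi$. Summing the inequality over $p\in T\setminus\pi$ gives $|S|\le n|T|/(k+1)$. So $S$ cannot afford $T$. ∎

Combining this with Lemma 2, Corollary 5 and Theorem 10, we obtain:

**Corollary 12.** *Consider the factors $\lambda$ for which every instance has an MLE that always selects from the $\lambda$-core. Their infimum lies between $3/2$ and $2$. For neutral MLEs it is exactly $2$.*

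## 6 OPEN PROBLEMS

In committee elections, an MLE can guarantee EJR+ but not FJR, priceability, or core stability. Several questions remain.

Can a non-neutral MLE beat the factor of 2? Does Corollary 5 extend to rules that may leave part of the budget unspent? Our proof needs the number of rejected projects to be fixed. It also needs the singleton quota to hold exactly, so it does not settle what is possible when the entitlements of *all* groups are relaxed.

Finally, PAV always selects from the core when $k\le7$ [10], while our bound on $k$ for non-neutral rules comes from Ramsey's theorem. It would be interesting to know the smallest budget at which reinforcement and the core conflict.
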